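# Nearly Optimal Bounds on the Number of Projections Needed by Deterministic Methods for the Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

Let $C_1,\dots,C_t\subseteq\mathbb R^n$ and $Q_1,\dots,Q_r\subseteq\mathbb R^m$ be closed convex sets, and let $A$ be an $m\times n$ matrix. The multiple-set split feasibility problem (MSSFP) asks for a point of every $C_i$ whose image under $A$ lies in every $Q_j$. Many methods try to save work by consulting only a few of the $s=t+r$ sets at each step, or by replacing projections with half-spaces. We study how much can be saved in the worst case. Let $n$ exceed an absolute constant, and let $\varepsilon\le n^{-3}$. We prove that every deterministic method that sees the sets only through projections needs $\Omega(n\min\{n,s\}\ln(1/\varepsilon)/\ln n)$ projections to reach residual $\varepsilon$. This holds even if $A=I$ and the solution set contains a ball of radius $\varepsilon$ inside the unit ball. Conversely, a method using only half-spaces solves every problem with such a ball in $O(n\min\{n,s\}\ln(1/\varepsilon))$ calls, plus a term independent of $\varepsilon$. We also obtain deterministic lower bounds for smooth finite sums and for parallel methods.

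## 1. Introduction

Let $t,r\ge1$, let $C_i\subseteq\mathbb R^n$ and $Q_j\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $A$ be a real $m\times n$ matrix. The MSSFP is the following problem:

$$
\text{find } x\in\bigcap_{i=1}^t C_i \quad\text{such that}\quad Ax\in\bigcap_{j=1}^r Q_j. \tag{1.1}
$$

The case $t=r=1$ is the split feasibility problem of Censor and Elfving [1]. We write $s=t+r$ and measure the error of a point by its residual

$$
\operatorname{res}(x)=\max\Big\{\max_i d(x,C_i),\ \max_j d(Ax,Q_j)\Big\}. \tag{1.2}
$$

Censor et al. [2] introduced (1.1) and solved it by a gradient method that projects onto all $s$ sets in every iteration. Later work sought cheaper iterations. Xu [3] used the sets $C_i$ one at a time. Zhao and Yang [4] carried over the half-space relaxation of Yang [5] and the Armijo-like search of Qu and Xiu [6]. Chen, Guo, Yu, and Chen [7] combined all three devices: each of their relaxed steps uses a single $C_i$, replaces the sets by half-spaces, and selects its own stepsize.

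Cheaper iterations need not reduce the total work. This raises two questions. Can a good adaptive choice of the sets remove the factor $s$ from the cost? And how much is lost by using half-spaces in place of projections?

For a single set given by separating half-spaces, the optimal number of calls has order $n\ln(1/\varepsilon)$ [8]. Checking all sets at every step therefore gives an upper bound of order $sn\ln(1/\varepsilon)$, which leaves a gap of a factor $s$. The lower bounds of Woodworth and Srebro [9] for finite sums, and of Carmon et al. [10] for finite maxima, do grow with $s$. However, they require the dimension to grow polynomially with $1/\varepsilon$. Dong et al. [11] reduce the cost for sums whose terms depend on few coordinates. Lower bounds that are quadratic or nearly quadratic in $n$ are known for oracles returning one bit or one number [12, 13], whereas a projection returns a whole vector.

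In this paper, we close the gap up to a logarithmic factor for deterministic methods. Let $N(n,t,r,\varepsilon)$ be the least number of calls that guarantees residual at most $\varepsilon$ when the solution set contains a ball of radius $\varepsilon$ inside the unit ball. There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$ and $0<\varepsilon\le n^{-3}$,

$$
c\,\frac{n\min\{n,s\}}{\ln n}\ln\frac1\varepsilon
\ \le\ N(n,t,r,\varepsilon)\ \le\
20\,n\min\{n,s\}\ln\frac1\varepsilon+\Gamma(n,s). \tag{1.3}
$$

Here $\Gamma$ does not depend on $\varepsilon$, and $\Gamma(n,s)=s$ when $s\le2n$. Both bounds hold for exact projections and for half-spaces.

Thus, for $s\le2n$, no deterministic rule for choosing sets and steps improves on the best method that checks every set at every step by more than a factor $O(\ln n)$. For larger $s$, the coefficient of $\ln(1/\varepsilon)$ stays bounded by $20n^2$. To our knowledge, no earlier lower bound on this coefficient exceeded order $n$.

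The lower bound is the main result. It borrows the division into rounds that leave half of the components untouched from [9], the idea of a wall around the explored region from Bubeck et al. [14], and the exponential potential of Spencer [15]. The new ingredients are a wall that is built only where the method touches it, and a separation certificate that can be maintained forever in a fixed dimension. The upper bound uses small working families of constraints, in the spirit of Clarkson [16].

## 2. Preliminaries

Throughout, $B$ is the closed Euclidean unit ball. We write $P_K$ for the projection onto a closed convex set $K$, and $N_K(x)$ for the normal cone of $K$ at $x$.

**Definition 2.1.** A *call* specifies one of the $s$ sets and one point of the corresponding space.

(a) A *projection call* returns the projection of the point onto the set.

(b) A *half-space call* applies when each set is given as the zero sublevel set of a finite convex function. It returns the value and one subgradient of that function at the point.

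**Definition 2.2.** A *deterministic method* knows $n,t,r,A$ and the target accuracy. After $l$ calls, it selects an iterate $x^l$ and its next call as arbitrary functions of the answers received. All other computation is free.

Let $\mathcal P_\varepsilon$ be the class of problems (1.1), with arbitrary $m$ and $A$, whose solution set contains a ball of radius $\varepsilon$ lying in $B$. For either kind of call, $N(n,t,r,\varepsilon)$ is the least $M$ such that some deterministic method achieves $\operatorname{res}(x^M)\le\varepsilon$ throughout $\mathcal P_\varepsilon$.

This model includes the methods of [2–7]. It allows unlimited memory, arbitrary line searches, and any adaptive order of the sets.

If each set is described by its distance function, a half-space call can be answered from one projection. Hence lower bounds for projection calls also hold for half-space calls.

**Lemma 2.3** (see [17]). *Let $K,H\subseteq\mathbb R^n$ be closed and convex.*

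(1) *We have $\pi=P_K(p)$ if and only if $\pi\in K$ and $p-\pi\in N_K(\pi)$.*

(2) *If $H$ meets the interior of $K$, then $N_{K\cap H}(\pi)=N_K(\pi)+N_H(\pi)$ for all $\pi\in K\cap H$.*

**Lemma 2.4** (see [18]). *A closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.*

**Lemma 2.5** (see [19]). *There is a constant $v_n$, depending only on $n$, with the following property. If finitely many convex bodies in $\mathbb R^n$ have an intersection of volume $V>0$, then at most $2n$ of them already have an intersection of volume at most $v_nV$.*

The next lemma selects directions that are nearly orthogonal, in a cumulative sense, to far more than $n$ vectors. For positive integers $n\ge16$, $s\le n/8$, and $b$, put

$$
W=\lfloor n/8\rfloor,\qquad \kappa=\frac{3200\ln(nb)}{n},\qquad q=e^{-\kappa}. \tag{2.1}
$$

Consider a process whose $k$th stage, $k=1,2,\dots$, has three parts.

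(a) A subspace $L_k\subseteq\mathbb R^n$ of codimension at most $n/4$ is given.

(b) We select a unit vector $\xi_k\in L_k$.

(c) Numbers $\sigma_{0,k},\dots,\sigma_{s,k}\in[-1,1]$ and at most $2b$ *tests* $(u,i,k)$ are given. Here $\|u\|\le1$, and $i\in\{0,\dots,s\}$ is called the label.

The given data may depend arbitrarily on our earlier choices, and those in (c) may also depend on $\xi_k$. The *score* of a test $(u,i,j)$ at time $k$ is

$$
S_k=\sum_{l=j+1}^{k}\sigma_{i,l}\,q^{\,l-j}\langle u,\xi_l\rangle,\qquad j\le k\le j+W. \tag{2.2}
$$

**Lemma 2.6.** *There is a rule for part* (b) *that keeps every score at most $1/20$, whatever the data.*

*Proof.* Put $\Lambda=\ln(nb)$, $\lambda=80\Lambda$, and

$$
V_a=\frac{2\lambda^2}{n}\sum_{l>a}q^{2l},\qquad a\ge0.
$$

Then $0\le V_a\le V_0\le\lambda^2/(n\kappa)=2\Lambda$. At time $k$, give a test of age $a=k-j\in[0,W]$ the weight

$$
\omega_k=\exp(\lambda S_k+V_a-a/W).
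$$

Let $\Phi_k$ be the sum of these weights, with $\Phi_0=0$.

To select $\xi_k$, consider the tests whose age $a=k-j$ lies in $[1,W]$. For each of them set

$$
\widetilde\omega=\omega_{k-1}\exp(-2\lambda^2q^{2a}/n),\qquad X(\xi)=\lambda q^a\langle u,\xi\rangle .
$$

Its new weight is $e^{-1/W}\widetilde\omega\exp(\sigma_{i,k}X(\xi_k))$.

Let $L$ be the subspace of all $\xi\in L_k$ such that, for each label separately, the sum of $\widetilde\omega X(\xi)$ over the tests with that label is zero. Its dimension satisfies $d\ge 3n/4-s-1\ge n/2$. Since $e^y\le y+2\cosh y-1$, every $\xi\in L$ and every choice of the $\sigma_{i,k}$ satisfy

$$
\sum\widetilde\omega\, e^{\sigma_{i,k}X(\xi)}\le\sum\widetilde\omega\,\big(2\cosh X(\xi)-1\big). \tag{2.3}
$$

Let $\xi$ be uniform on the unit sphere of $L$. The $2l$th moment of a coordinate of $\xi$ is

$$
\frac{(2l-1)!!}{d(d+2)\cdots(d+2l-2)}\le\frac{(2l-1)!!}{d^{\,l}}.
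$$

Consequently $\mathbb E\cosh X(\xi)\le\exp(\lambda^2q^{2a}/n)$. Using $2y-1\le y^2$, we see that the right side of (2.3) has mean at most $\Phi_{k-1}$. We select a unit vector $\xi_k\in L$ at which it is at most $\Phi_{k-1}$.

Adding the new tests gives $\Phi_k\le e^{-1/W}\Phi_{k-1}+2be^{V_0}$. Hence $\Phi_k\le4bWe^{V_0}$ for every $k$. No single weight exceeds this bound, so

$$
\lambda S_k\le1+\ln(4bW)+V_0\le4\Lambda .
$$

Thus $S_k\le1/20$. $\square$

## 3. Resisting Projection Scheme and Complexity Results

We begin with the lower bound. Here $A=I$, so we denote all the sets by $C_1,\dots,C_s$. Up to the end of Lemma 3.4, we assume

$$
2\le s\le n/8,\qquad n\ge9600\ln(nb). \tag{3.1}
$$

We use the parameters (2.1) and set

$$
h_k=\frac{\kappa}{3}q^k,\qquad \varrho_k=\frac{h_k^2}{40}. \tag{3.2}
$$

We have $3200/n\le\kappa\le1/3$ and $q^W\le n^{-200}$. It follows that

$$
q^{-2}\le2,\qquad \sum_{l>j}h_l\le\frac{h_j}{\kappa},\qquad \frac{6q^W}{\kappa^2}\le\frac1{40},\qquad \varrho_{k+4}\ge n^{-2}e^{-2\kappa k}. \tag{3.3}
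$$

The calls arrive in *rounds*. A round contains at most $b$ calls and involves at most $s/2$ different sets. Each call may depend on all previous answers.

The following scheme answers the calls before the sets have been fixed. It moves a center $z_k$, which will lie in all the sets. It also maintains affine functions $\ell_{i,k}$ with sum zero, such that $\ell_{i,k}$ is negative at every answer given for $C_i$. These functions keep the answers for different sets from gathering at one point. We write $g_{i,k}=\nabla\ell_{i,k}$.

**Algorithm 3.1.** Start with $z_0=0$. For $1\le i\le s$, put

$$
F_i=\emptyset,\qquad H_i=[-1,1]^n,\qquad a_{i,0}=0,\qquad \ell_{i,0}\equiv0 .
$$

In round $k=1,2,\dots$, perform the following steps.

*Step 1.* Let $k_0=\max\{1,k-W\}$. Let $L_k$ be the orthogonal complement of the vectors

$$
\xi_j\quad(k_0\le j<k),\qquad g_{i,k_0-1}\quad(1\le i\le s).
$$

Select $\xi_k\in L_k$ by Lemma 2.6, and set

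$$
\begin{aligned}
z_k&=z_{k-1}+h_k\xi_k,\qquad E_k=\{g_{1,k-1},\dots,g_{s,k-1}\}^\perp,\\
T_k&=\Big\{v:\ \|v\|\le\tfrac{h_k}{10},\ \ |\langle g_{i,k-1},v\rangle|\le\tfrac{h_k^2}{10}\ \text{ for all } i\Big\}.
\end{aligned} \tag{3.4}
$$

*Step 2.* For each call of the round, say to $C_i$ at the point $p$, form $K=\operatorname{conv}(F_i\cup(z_k+T_k))$ and answer

$$
\pi=P_{K\cap H_i}(p).
$$

Choose $\nu,\nu'$, and $v\in T_k$ such that

$$
p-\pi=\nu+\nu',\quad \nu\in N_K(\pi),\quad \nu'\in N_{H_i}(\pi),\quad \pi\in\operatorname{conv}(F_i\cup\{z_k+v\}). \tag{3.5}
$$

Then update

$$
H_i\leftarrow H_i\cap\{y:\langle\nu,y-\pi\rangle\le0\},\qquad F_i\leftarrow F_i\cup\{z_k+v\}. \tag{3.6}
$$

Create the test $(10v/h_k,\,i,\,k)$. If $P_{E_k}\nu\ne0$, also create the test $(P_{E_k}\nu/\|P_{E_k}\nu\|,\,0,\,k)$.

*Step 3.* Let $I_k$ be the set of indices called in this round. Put

$$
a_{i,k}=
\begin{cases}
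-h_k^2,& i\in I_k,\\[2pt]
h_k^2\,|I_k|/(s-|I_k|),& i\notin I_k,
\end{cases}
\qquad
\sigma_{i,k}=\frac{a_{i,k}-a_{i,k-1}}{3h_k^2},\qquad \sigma_{0,k}=1,
$$

and set

$$
\ell_{i,k}(y)=\ell_{i,k-1}(y)+3\sigma_{i,k}h_k\langle\xi_k,y-z_{k-1}\rangle. \tag{3.7}
$$

The points of $F_i$ are auxiliary, and they need not belong to the final set $C_i$.

**Lemma 3.2.** *Algorithm 3.1 is well defined. At every moment of round $k$,*

$$
z_k+\varrho_kB\subseteq B\cap H_1\cap\dots\cap H_s. \tag{3.8}
$$

*Proof.* We argue by induction on the steps. The codimension of $L_k$ is at most $W+s\le n/4$, and a round creates at most $2b$ tests. Also $|a_{i,k}|\le h_k^2$, so $|\sigma_{i,k}|\le1$ by (3.3). Thus Lemma 2.6 applies. Scores with label $0$ at time $k$ are determined once $\xi_k$ is selected, so their bound is available throughout round $k$.

By (3.7), $g_{i,k}=g_{i,k-1}+3\sigma_{i,k}h_k\xi_k$. Since $\sum_{l\ge1}h_l\le1/3$, we obtain

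$$
\|z_k\|\le\tfrac13,\qquad \|g_{i,k}\|\le1. \tag{3.9}
$$

The same recursion and the definition of the subspaces $L_l$ give

$$
\xi_l\in E_j\quad(j\le l\le j+W),\qquad \xi_l\perp\xi_j\quad(j<l\le j+W). \tag{3.10}
$$

The ball in (3.8) lies in $B$, and hence in the initial cube. Now consider a half-space $\{y:\langle\nu,y-\pi\rangle\le0\}$ created in a round $j\le k$. Put $\mu=\max_{v\in T_j}\langle\nu,v\rangle$. The half-space contains $z_j+T_j$, and $T_j$ contains the ball of radius $h_j/10$ in $E_j$. Therefore

$$
\langle\nu,z_j-\pi\rangle\le-\mu,\qquad \mu\ge\frac{h_j}{10}\|P_{E_j}\nu\|. \tag{3.11}
$$

Write $z_k-z_j=y'+y''$, where $y'$ collects the steps $h_l\xi_l$ with $l\le j+W$ and $y''$ collects the remaining steps. By (3.10), $y'\in E_j$. If $P_{E_j}\nu=0$, then $\langle\nu,y'\rangle=0$. Otherwise we use the associated test with label $0$. In both cases,

$$
\langle\nu,y'\rangle\le\frac{h_j}{20}\|P_{E_j}\nu\|\le\frac{\mu}{2}. \tag{3.12}
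$$

Next, $\|y''\|\le h_jq^W/\kappa\le h_j/40$. For $l>j$ we have $\xi_l\perp g_{i,l-1}$, and so

$$
|\langle g_{i,j-1},\xi_l\rangle|\le\|g_{i,j-1}-g_{i,l-1}\|\le3\sum_{a\ge j}h_a\le\frac{6h_j}{\kappa}.
$$

This gives $|\langle g_{i,j-1},y''\rangle|\le6q^Wh_j^2/\kappa^2\le h_j^2/40$. Hence $y''\in\frac14T_j$.

By (3.9), we also have $\varrho_kB\subseteq\frac14T_j$. Thus every $y\in\varrho_kB$ satisfies

$$
\langle\nu,z_k+y-\pi\rangle\le-\mu+\frac\mu2+\frac\mu4+\frac\mu4=0 .
$$

This proves (3.8).

In Step 2, $K$ is compact and has $z_k$ in its interior, while $z_k\in H_i$. So $\pi$ exists, and Lemma 2.3 provides $\nu$ and $\nu'$. The vector $v$ exists because $T_k$ is convex. $\square$

After finitely or infinitely many rounds, define $C_i$ to be the intersection of all successive values of $H_i$. It is compact and convex, and it is a polytope if the run is finite.

**Lemma 3.3.** *Every answer of Algorithm 3.1 is the exact projection of the submitted point onto the corresponding set $C_i$. If the run ends with round $k$, all the sets contain $z_k+\varrho_kB$. If the run is infinite, they all contain $\lim z_k\in B$.*

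*Proof.* Consider a call to $C_i$ at $p$ with answer $\pi$. By construction, $\pi$ lies in the current $H_i$ and in the half-space added in (3.6). From then on, $\pi\in\operatorname{conv}F_i$. Every later half-space for the index $i$ contains the set $K$ of its own call, and therefore contains $\pi$. Hence $\pi\in C_i$.

For $y\in C_i$, both $\langle\nu,y-\pi\rangle$ and $\langle\nu',y-\pi\rangle$ are nonpositive. Thus $p-\pi\in N_{C_i}(\pi)$, that is, $\pi=P_{C_i}(p)$. The remaining assertions follow from (3.8) and $\sum h_k<\infty$. $\square$

**Lemma 3.4.** *If a point $x$ has been submitted to every set by the end of round $k$, then*

$$
\max_i d(x,C_i)\ge20\varrho_k .
$$

*Proof.* Since $\sum_{i=1}^s a_{i,l}=0$ and $\xi_l\perp g_{i,l-1}$, induction in (3.7) gives

$$
\sum_{i=1}^s\ell_{i,l}\equiv0,\qquad \ell_{i,l}(z_l)=a_{i,l}. \tag{3.13}
$$

Let $w=z_j+v$ be a point added to $F_i$ in a round $j\le k$. Then $i\in I_j$ and $v\in T_j$, so

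$$
\ell_{i,j}(w)=-h_j^2+\langle g_{i,j-1},v\rangle+3\sigma_{i,j}h_j\langle\xi_j,v\rangle\le-\tfrac35h_j^2. \tag{3.14}
$$

The subsequent change is

$$
\ell_{i,k}(w)-\ell_{i,j}(w)=3\sum_{l=j+1}^k\sigma_{i,l}h_l\langle\xi_l,w-z_{l-1}\rangle. \tag{3.15}
$$

For $l\le j+W$, relation (3.10) gives $\langle\xi_l,w-z_{l-1}\rangle=\langle\xi_l,v\rangle$. These terms of (3.15) add up to $3h_j^2/10$ times a score of the test $(10v/h_j,i,j)$. They therefore contribute at most $3h_j^2/200$.

For $l>j+W$, we use $\|w-z_{l-1}\|\le2h_j/\kappa$. By (3.3), these terms contribute at most $6q^Wh_j^2/\kappa^2\le h_j^2/40$. Together with (3.14), this yields

$$
\ell_{i,k}(w)\le-\tfrac12h_j^2\le-\tfrac12h_k^2 .
$$

By (3.5) and Lemma 3.3, $P_{C_i}(x)$ is a convex combination of such points $w$. Hence $\ell_{i,k}(P_{C_i}(x))\le-h_k^2/2$ for every $i$. By (3.13), some index $i$ has $\ell_{i,k}(x)\ge0$. As $\|g_{i,k}\|\le1$, this index satisfies $d(x,C_i)\ge h_k^2/2=20\varrho_k$. $\square$

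We now drop the assumption (3.1). The next theorem produces one problem on which a given method is slow at every iteration.

**Theorem 3.5.** *There are absolute constants $c_0,n_0>0$ with the following property. Let $n\ge n_0$ and $s=t+r$, and put*

$$
\delta_l=n^{-2}\exp\Big(-\frac{c_0\,l\ln n}{n\min\{n,s\}}\Big). \tag{3.16}
$$

*For every deterministic method using projection calls, the following statements hold.*

(1) *There is a problem* (1.1) *with $A=I$ and a solution in $B$ on which $\operatorname{res}(x^l)>\delta_l$ for all $l\ge0$.*

(2) *For every integer $M\ge0$, there is a problem in $\mathcal P_{\delta_M}$ with $A=I$ and polyhedral sets on which $\operatorname{res}(x^l)>\delta_l$ for $0\le l\le M$.*

*Proof.* Put

$$
s'=\min\{s,\lfloor n/8\rfloor\},\qquad b'=\lfloor s'/2\rfloor,\qquad b=n^2 .
$$

For $n\ge n_0=4\cdot10^5$, condition (3.1) holds with $s'$ in place of $s$. We construct $s'$ of the sets by Algorithm 3.1 and take the others to be $\mathbb R^n$. Calls to the latter sets are answered directly.

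Divide the calls of the method into blocks of $b'$ consecutive calls. Treat block number $J\ge1$ as round $4J-3$. At its end, the $b'$ iterates $x^l$ with $(J-1)b'\le l<Jb'$ are known. Use the next three rounds to submit each of them to all $s'$ sets, involving at most $b'$ sets per round. This is possible because $3b'\ge s'$ and $(b')^2\le b$. These extra answers are not shown to the method.

By Lemma 3.3, the resulting run is the actual run of the method on the final sets. For $J=\lfloor l/b'\rfloor+1$, Lemma 3.4 and (3.3) give

$$
\operatorname{res}(x^l)>\varrho_{4J}\ge n^{-2}e^{-8\kappa(J-1)}\ge n^{-2}e^{-8\kappa l/b'}. \tag{3.17}
$$

Here $\kappa=9600\ln n/n$ and $b'\ge\min\{n,s\}/48$. So the last expression is at least $\delta_l$ if $c_0=8\cdot9600\cdot48$.

Running forever proves (1). For (2), stop after round $4J$ with $J=\lfloor M/b'\rfloor+1$. The solution set then contains a ball in $B$ of radius $\varrho_{4J}\ge\delta_M$. $\square$

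We turn to the upper bound, for which half-spaces suffice. Let $X_1,\dots,X_s$ denote the sets $C_i$ and $\{x:Ax\in Q_j\}$, and let $X\neq\emptyset$ be their intersection.

One call of either kind *checks* a point $p$ against one $X_i$. It either confirms $p\in X_i$, or gives a vector $\nu\ne0$ with $\langle\nu,x-p\rangle<0$ for all $x\in X$. For a set $Q_j$, one makes the call at $Ap$ and multiplies the resulting normal by $A^T$. To *cut* a convex body $\Omega$ means to intersect it with $\{x:\langle\nu,x-p\rangle\le0\}$.

A *full step* checks the centroid $z$ of $\Omega$ against all sets. It stops the method if $z\in X$, and cuts $\Omega$ otherwise. The *core* of $\Omega$ is the set $z+(\Omega-z)/(n+1)$.

By John's theorem [20], every convex body in $\mathbb R^n$ has an affine image of volume $1$ and diameter at most a constant $D_n$. Put

$$
w_n=\frac{e^{-n}D_n^{1-n}}{2n+2},
$$

and fix an integer $M_n$ such that

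$$
(1-1/e)^{M_n}<\frac{w_n^n}{n!\,v_n}. \tag{3.18}
$$

**Algorithm 3.6.** Start with $\Omega=B$. If $s\le2n$, perform full steps until the method stops. Otherwise, list the $2n$-element subsets of $\{1,\dots,s\}$, let $S$ be the first one, and repeat the following phase.

*Step 1.* Choose affine coordinates in which $\Omega$ has volume $1$ and diameter at most $D_n$. Use them to measure distances and volumes during this phase. Put $Y=\emptyset$.

*Step 2.* Choose a point $p$ of the core of $\Omega$ farthest from the affine hull of $Y$, or any core point if $Y=\emptyset$. Check $p$ against the sets indexed by $S$. If all of them contain $p$, add $p$ to $Y$. Otherwise, cut $\Omega$. Repeat until $\operatorname{vol}\Omega\le e^{-n}$ or $|Y|=n+1$.

*Step 3.* If $|Y|=n+1$, perform $M_n$ full steps and then replace $S$ by the next subset in the list.

**Theorem 3.7.** *Let $n\ge2$ and $0<\varepsilon<1$. On every problem in $\mathcal P_\varepsilon$, Algorithm 3.6 finds an exact solution. The number of calls, of either kind, is at most*

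$$
\begin{cases}
3ns\ln(1/\varepsilon)+s,& s\le2n,\\[3pt]
20n^2\ln(1/\varepsilon)+\dbinom{s}{2n}(20n^2+sM_n),& s>2n.
\end{cases} \tag{3.19}
$$

*Proof.* We always have $B\cap X\subseteq\Omega$, so $\operatorname{vol}\Omega\ge\varepsilon^n\operatorname{vol}B$. By Lemma 2.4, an unsuccessful full step multiplies the volume by at most $1-1/e<e^{-1/3}$. This gives the first case, which is the classical center-of-gravity bound [8].

Let $s>2n$. A core point has the form $p=(1-\theta)z+\theta y$, where $y\in\Omega$ and $\theta=1/(n+1)$. It is the centroid of the body $(1-\theta)\Omega+\theta y\subseteq\Omega$, whose volume is at least $e^{-1}\operatorname{vol}\Omega$. By Lemma 2.4, a cut through $p$ removes at least the fraction $e^{-2}$ of $\Omega$.

Hence Step 2 makes at most $\lceil e^2n\rceil\le8n$ cuts and accepts at most $n+1$ points. It uses at most $20n^2$ calls. Moreover, at most $\ln(1/\varepsilon)$ phases can end through the volume condition.

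Suppose that a phase reaches $|Y|=n+1$. Whenever a point was chosen in this phase, $\Omega$ had volume greater than $e^{-n}$ and diameter at most $D_n$. Its width in every direction was therefore at least $e^{-n}D_n^{1-n}$. So its core contained a point at distance at least $w_n$ from any given hyperplane.

Each point of $Y$ after the first thus lies at distance at least $w_n$ from the affine hull of its predecessors. It follows that

$$
\operatorname{vol}\Big(B\cap\bigcap_{i\in S}X_i\Big)\ge\operatorname{vol}(\operatorname{conv}Y)\ge\frac{w_n^n}{n!}.
$$

Apply Lemma 2.5 to the bodies $B\cap X_i$, and enlarge the resulting subfamily to a $2n$-element set $S^*$. If $S=S^*$, the last inequality gives $\operatorname{vol}(B\cap X)\ge w_n^n/(n!v_n)$. By (3.18), the method then stops during Step 3. Consequently, at most $\binom{s}{2n}$ phases reach $|Y|=n+1$, and (3.19) follows. $\square$

**Theorem 3.8.** *There is an absolute constant $c>0$ such that* (1.3) *holds for all $n\ge n_0$, $t,r\ge1$, and $0<\varepsilon\le n^{-3}$, for either kind of call. The lower bound already holds for problems with $A=I$.*

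*Proof.* The upper bound follows from Theorem 3.7.

Suppose that a method succeeds with $M$ calls and that $\delta_M\ge\varepsilon$. The problem of Theorem 3.5(2) belongs to $\mathcal P_\varepsilon$ and has $\operatorname{res}(x^M)>\varepsilon$, a contradiction. Hence $\delta_M<\varepsilon$, that is,

$$
M>\frac{n\min\{n,s\}}{c_0\ln n}\ln\frac1{n^2\varepsilon}\ge\frac{n\min\{n,s\}}{3c_0\ln n}\ln\frac1\varepsilon .
$$

$\square$

The proximity function of [2] is a weighted sum of squared distances. The lower bound therefore carries over to smooth minimization.

**Corollary 3.9.** *Let $n\ge n_0$, $2\le s\le n$, and $0<\delta\le n^{-8}$. Consider averages $f=s^{-1}\sum_{i=1}^s f_i$ of convex functions on $\mathbb R^n$ with $1$-Lipschitz gradients, such that $f$ has a minimizer in $B$. Suppose that a call returns the value, the gradient, and a proximal point of one $f_i$. Then every deterministic method that guarantees $f(x)-\min f\le\delta$ needs*

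$$
\Omega\Big(\frac{ns}{\ln n}\ln\frac1\delta\Big)
$$

*calls in the worst case.*

*Proof.* Take $f_i=\frac12d(\cdot,C_i)^2$, and let $\pi=P_{C_i}(p)$. The value of $f_i$ at $p$ is $\frac12\|p-\pi\|^2$, its gradient is $p-\pi$, and its proximal point with parameter $\gamma>0$ is $(p+\gamma\pi)/(1+\gamma)$. Thus one projection answers a call.

For a solvable problem, $\min f=0$, and $f(x)\le\delta$ implies $\operatorname{res}(x)\le\sqrt{2s\delta}\le\delta^{3/8}$. Apply Theorem 3.8 with $\varepsilon=\delta^{3/8}$. $\square$

The center-of-gravity method needs $O(ns\ln(1/\delta))$ such calls, so this bound is also optimal up to the factor $\ln n$.

Finally, the size $b$ of a round enters (2.1) only through its logarithm. This limits the gain from parallel computation. In each *stage*, a method with $b$ processors makes at most $b$ calls, chosen from the answers of earlier stages.

**Corollary 3.10.** *Let $n\ge\max\{16,\,9600\ln(nb)\}$ and $0<\varepsilon\le n^{-3}$. Even for $t=r=1$ and $A=I$, a deterministic method with $b$ processors needs*

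$$
\Omega\Big(\frac{n}{\ln(nb)}\ln\frac1\varepsilon\Big)
$$

*stages to guarantee residual at most $\varepsilon$ on $\mathcal P_\varepsilon$.*

*Proof.* Suppose that the method uses $L$ stages. Run Algorithm 3.1 with $s=2$, and split each stage into two rounds, one for each set. Use two more rounds to submit the output to both sets.

By Lemmas 3.3 and 3.4, the method fails on a problem in $\mathcal P_\varepsilon$ if $\varrho_{2L+2}\ge\varepsilon$. Hence success requires $\varepsilon>\varrho_{2L+2}\ge n^{-2}e^{-4\kappa L}$. This gives $L\ge\ln(1/\varepsilon)/(12\kappa)$. $\square$

For comparison, Nemirovski [21] obtained the coefficient $(n/\ln(nb))^{1/3}$ for parallel first-order minimization. Bubeck et al. [14] proved a lower bound of about $\sqrt n$ stages for polynomial $b$, and their result also covers randomized methods.

## 4. Concluding Remarks

For $n\ge n_0$ and $\varepsilon\le n^{-3}$, we have determined the deterministic complexity of the MSSFP on $\mathcal P_\varepsilon$ up to a factor $O(\ln n)$ when $s\le2n$. For $s>2n$, the same holds as $\varepsilon\to0$. In these regimes, half-space relaxation loses at most a logarithmic factor against exact projections. Selecting sets adaptively gains at most a logarithmic factor when $s\le2n$, and it gains a factor of order at least $s/n$ at high accuracy when $s>2n$.

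The bounds count calls and not arithmetic operations, and we have not optimized the constants. We have not removed the factor $\ln n$, nor found the best additive term $\Gamma(n,s)$ for $s>2n$. The lower bound does not cover randomized methods, because the sets depend on the calls that are made.
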